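# When Do the Numbers Matter in Markovian Belief Change?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Friedman and Halpern's Markovian model of belief change, a prior is given by the plausibilities of state transitions, and often only their order is known. We ask when two priors lead to the same beliefs about the current state after *every* sequence of observations, and when an ordering of the transitions settles all these beliefs by itself. We work with finite systems in which any set of states can be observed. The $\kappa$-rankings that agree with a given one turn out to be the integer points of a convex cone, defined by finitely many comparisons between products of transitions. Agreement of two $\kappa$-rankings is decidable in polynomial time for unary ranks, and is PSPACE-complete for binary ranks. Among orderings in which every state has a transition of greatest plausibility, we characterize those that force the same beliefs in all qualitative Markovian measures, over all algebraic domains. This property can be tested in polynomial time if the ordering is total, and is coNP-complete if it is partial. Both decision problems become undecidable once observations cannot tell some states apart.

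## 1 INTRODUCTION

One reason to model belief change qualitatively is to spare the user from supplying numbers. Friedman and Halpern [1996], whose paper we call FH, proposed a model in which the user assesses the plausibility of each state transition. The plausibility of a history is the product of those of its transitions, and beliefs change by conditioning. FH also allow the user to give only an ordering of the transitions. They observe that measures consistent with one ordering can order histories differently, and they give sufficient conditions for the beliefs after a particular piece of evidence to be unaffected.

A user who writes down an ordering does not yet know what the evidence will be. What she needs to know is whether she has finished. Could any sequence of observations, however long, make the agent's beliefs depend on the magnitudes that she left out?

Consider FH's borrowed car. It is *full* (parked with a full tank), *gone*, or *empty* (parked with an empty tank), and it starts out *full*. Staying in a state has rank 0. Being taken, being returned empty, and leaking have positive ranks $a$, $b$, and $c$, and nothing else can happen. Whether a leak is more plausible than a borrowing depends on how $c$ compares with $a+b$, which an ordering need not settle. Yet this comparison never affects a belief about the current state. Histories ending in *full* have rank 0, those ending in *gone* have rank $a$, and those ending in *empty* have rank $c$ or $a+b$, so only the order of $a$ and $c$ matters. If we split *empty* in two, according to whether the odometer has moved, the magnitudes do matter. How can we tell these two situations apart in general?

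There are infinitely many observation sequences and infinitely many measures to consider, and equivalence is undecidable for the closely related min-plus automata [Krob 1994]. Nevertheless, the question has an exact answer when the state space is finite and every set of states is a possible observation. For each $\kappa$-ranking we identify certain pairs of histories, its *critical forks*. Another $\kappa$-ranking gives the same beliefs if and only if it compares these pairs in the same way. Moreover, when read backward in time, the critical forks are recognized by an automaton with a single counter. This has three consequences.

- If two $\kappa$-rankings always agree, then their sum agrees with both. This fails for a single observation sequence. In fact, the rankings that agree with a given one are described by finitely many linear constraints.
- If two $\kappa$-rankings ever disagree, they do so after a number of observations that is polynomial in the number of states and the largest rank. Each of these observations can be taken to leave at most two states open.
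- Suppose that an ordering gives every state a transition of greatest plausibility. If all $\kappa$-rankings consistent with it agree, then so do all qualitative Markovian measures consistent with it, even partially ordered ones. For total orderings this can be checked in polynomial time.

We proceed as follows. Section 2 reviews the model. Section 3 introduces critical forks and, as a by-product, derives postulates for Markovian belief change on a fixed state space. Section 4 treats fully specified transitions. Section 5 treats orderings, and shows that the assumption on observations cannot be dropped. Section 6 describes related work, and Section 7 concludes.

## 2 MARKOVIAN BELIEF CHANGE

Fix a set $S$ of $k$ states, an initial state $s_0$, and a set $T\subseteq S\times S$ of *possible* transitions. A *path* of length $m$ is a sequence $p=p_0\ldots p_m$ whose steps are in $T$. We assume that every state has an outgoing transition and is reachable from $s_0$.

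A *chain* is a qualitative Markovian plausibility measure Pl over an algebraic domain, in the sense of FH, whose transitions of plausibility other than $\bot$ are exactly those in $T$. We use only the following properties.

Plausibilities are partially ordered, with least element $\bot=\mathrm{Pl}(\emptyset)$. The plausibility $\mathrm{Pl}(p)$ of a path is the $\otimes$-product of those of its steps. Here $\otimes$ is commutative, associative, and strictly monotonic: $d>d'$ and $e\ne\bot$ imply $d\otimes e>d'\otimes e$. In particular, $\mathrm{Pl}(p)>\bot$. Sets of paths from $s_0$ of a common length are events, and the plausibility of a disjoint union is computed by a commutative, monotonic operation $\oplus$. Finally:

**A1.** If $X\subseteq Y$, then $\mathrm{Pl}(X)\le \mathrm{Pl}(Y)$.

**A2.** For pairwise disjoint $X,Y,Z$, the inequalities $\mathrm{Pl}(X\cup Y)>\mathrm{Pl}(Z)$ and $\mathrm{Pl}(X\cup Z)>\mathrm{Pl}(Y)$ imply $\mathrm{Pl}(X)>\mathrm{Pl}(Y\cup Z)$.

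An *observation sequence* is a sequence $O=(O_1,\ldots,O_n)$ of subsets of $S$. A path $p$ of length $n$ *fits* $O$ if $p_i\in O_i$ for $1\le i\le n$, and $O$ is *feasible* if some path from $s_0$ fits it. For $A\subseteq S$, let $X_A$ be the set of paths from $s_0$ that fit $O$ and end in $A$. The agent *believes $A$ after $O$* if $\mathrm{Pl}(X_A)>\mathrm{Pl}(X_{S\setminus A})$.

**Definition 2.1:** Two chains are *equivalent* if they yield the same beliefs after every feasible observation sequence. ∎

A *ranking* is a map $t:T\to\mathbb N$ under which every state has an outgoing transition of rank 0. We identify it with the chain that it generates, a $\kappa$-ranking in which $\otimes$ is $+$, $\oplus$ is $\min$, and smaller ranks are more plausible. We write $t(p)$ for the total rank of a sequence of states, counting impossible steps as $\infty$.

Let $B_t(r;O)$ be the set of last states of the least-rank paths from $r$ that fit $O$, and let $B_t(O)=B_t(s_0;O)$. After a feasible $O$, the ranking believes $A$ exactly if $B_t(O)\subseteq A$. If $s_0\ldots s_j$ is a path, then
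$$B_t(s_j;O)=B_t(\{s_1\},\ldots,\{s_j\},O).$$
Thus fewer than $k$ observations suffice to start the agent at any state.

For other chains we need two consequences of A2. The first is the argument behind FH's Theorem 5.6.

**Lemma 2.2:** *Let $X\neq\emptyset$ and $Y$ be disjoint sets of paths from $s_0$ of length $n$.*

*(a) If $\mathrm{Pl}(y)<\mathrm{Pl}(X)$ for all $y\in Y$, then $\mathrm{Pl}(Y)<\mathrm{Pl}(X)$.*

*(b) If $\mathrm{Pl}(y)\le\mathrm{Pl}(X)$ for all $y\in Y$, then $\mathrm{Pl}(Y)\not>\mathrm{Pl}(X)$.*

**Proof:** By A1 and A2, if $X$ is more plausible than each of two disjoint subsets of $Y$, then it is more plausible than their union. Since $\mathrm{Pl}(X)>\bot$, part (a) follows by induction.

If (b) fails, take a minimal subset of $Y$ that is more plausible than $X$. It is nonempty, so write it as $Z\cup\{y\}$ with $y\notin Z$. By monotonicity of $\oplus$,
$$\mathrm{Pl}(Z\cup X)\ge \mathrm{Pl}(Z\cup\{y\})>\mathrm{Pl}(X)\ge \mathrm{Pl}(y).$$
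Now A2 gives $\mathrm{Pl}(Z)>\mathrm{Pl}(X\cup\{y\})\ge\mathrm{Pl}(X)$, contradicting minimality. ∎

## 3 THE COMPARISONS THAT MATTER

Suppose that we want to learn how an agent compares two paths $p$ and $q$. The obvious experiment is to tell it, at each time $i$, that the state is $p_i$ or $q_i$. This may fail, since a path that crosses from one to the other also fits the observations and may be better than both. We single out pairs for which the experiment is sure to succeed.

Write $p^i$ for the suffix $p_i\ldots p_m$. Thus $p_iq^{i+1}$ is the sequence that starts at $p_i$ and crosses at once to $q$.

**Definition 3.1:** A *fork* is a pair $(p,q)$ of paths of a common length $m\ge1$ with $p_0=q_0$ and $p_m\ne q_m$. It is *$t$-critical* if, for $0<i<m$,
$$t(p^i)<t(p_iq^{i+1})\qquad\text{and}\qquad t(q^i)\le t(q_ip^{i+1}).\tag{1}$$
A $t$-critical fork is *strict* if $t(p)<t(q)$, and *weak* otherwise. A chain *respects* a strict fork if $\mathrm{Pl}(p)>\mathrm{Pl}(q)$, and respects a weak fork if $\mathrm{Pl}(p)\le\mathrm{Pl}(q)$. ∎

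Condition (1) says that, once the paths have parted, each prefers its own continuation to that of the other, with ties going to $q$. It implies $p_i\ne q_i$ for all $i>0$. Let $O(p,q)=(\{p_1,q_1\},\ldots,\{p_m,q_m\})$.

**Lemma 3.2:** *If $(p,q)$ is $t$-critical, then $q_m\in B_t(p_0;O(p,q))$ if and only if $t(q)\le t(p)$.*

**Proof:** We prove two claims for $i=m,\ldots,1$, about paths that fit the observations after time $i$:

- among those from $p_i$, the path $p^i$ has least rank, and every least-rank path ends in $p_m$;
- among those from $q_i$, the path $q^i$ has least rank.

Both are trivial for $i=m$. For $i<m$, the best paths from $p_i$ through $p_{i+1}$ have rank $t(p^i)$ and end in $p_m$, by induction. Those through $q_{i+1}$ have rank at least $t(p_iq^{i+1})$, which is larger by (1). The claim for $q_i$ follows in the same way from the second inequality in (1).

Finally, the best paths from $p_0$ through $p_1$ have rank $t(p)$ and end in $p_m$, while $q$ is a best path through $q_1$. ∎

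Critical forks involve only two states at a time. The next lemma shows that they nonetheless account for the effect of arbitrary observations: a single exchange turns any path into one that is at least as good and ends in a most plausible state.

**Lemma 3.3:** *Let $x$ be a path from $s_0$ that fits $O=(O_1,\ldots,O_n)$.*

*(a) If $s\in B_t(O)$ and $x_n\ne s$, then there is a weak $t$-critical fork $(p,q)$ such that $p$ is a suffix of $x$, and replacing it by $q$ gives a path that fits $O$ and ends in $s$.*

*(b) If $x_n\notin B_t(O)$, then there is a strict $t$-critical fork $(p,q)$ such that $q$ is a suffix of $x$, and replacing it by $p$ gives a path that fits $O$ and ends in $B_t(O)$.*

**Proof:** (a) Let $y$ be a least-rank path from $s_0$ that fits $O$ and ends in $s$. Then $t(y^i)\le t(y_ix^{i+1})$ for all $i<n$. Let $j<n$ be the largest index with $t(x_jy^{j+1})\le t(x^j)$; the index 0 has this property. For $j<i<n$ we have $t(x^i)<t(x_iy^{i+1})$. Hence $(x^j,\,x_jy^{j+1})$ is the required fork.

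(b) Let $y$ be any least-rank path from $s_0$ that fits $O$. Since no such path ends in $x_n$, we have $t(y^i)<t(y_ix^{i+1})$ for all $i<n$. Let $j<n$ be the largest index with $t(x_jy^{j+1})<t(x^j)$; again 0 has this property. For $j<i<n$ we have $t(x^i)\le t(x_iy^{i+1})$. Hence $(x_jy^{j+1},\,x^j)$ is the required fork. ∎

**Theorem 3.4:** *Let $t$ be a ranking.*

*(a) Every chain that respects all $t$-critical forks is equivalent to $t$.*

*(b) If a ranking $t'$ fails to respect a $t$-critical fork of length $m$, then $t$ and $t'$ have different beliefs after some sequence of fewer than $k+m$ observations, each containing at most two states.*

**Proof:** (a) Let $O$ be feasible. Suppose that $B_t(O)\subseteq A$. By Lemma 3.3(b) and strict monotonicity, each path in $X_{S\setminus A}$ is less plausible than some path in $X_A$. By Lemma 2.2(a), the chain believes $A$.

Suppose instead that $s\in B_t(O)\setminus A$. By Lemma 3.3(a), each path in $X_A$ is at most as plausible as some path in $X_{S\setminus A}$. By Lemma 2.2(b), the chain does not believe $A$.

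(b) We may take $(p,q)$ to be a shortest $t$-critical fork that $t'$ does not respect. Let $0<i<m$. If $p_iq^{i+1}$ is a path, then $(p^i,\,p_iq^{i+1})$ is a shorter strict $t$-critical fork, so $t'$ satisfies the first inequality in (1). If it is not a path, that inequality is trivial. The second inequality follows likewise from the weak fork $(q_ip^{i+1},\,q^i)$.

Thus $(p,q)$ is also $t'$-critical. By Lemma 3.2, $q_m$ lies in exactly one of $B_t(p_0;O(p,q))$ and $B_{t'}(p_0;O(p,q))$. It remains to prefix singleton observations leading to $p_0$. ∎

**Corollary 3.5:** *A ranking is equivalent to $t$ if and only if it respects all $t$-critical forks. In particular, if $t$ and $t'$ are equivalent, then $t+t'$ is a ranking equivalent to both.*

**Proof:** The first claim is Theorem 3.4. For the second, $B_t(r;(S))$ is the set of rank-0 successors of $r$. So $t$ and $t'$ have the same transitions of rank 0, and $t+t'$ is a ranking. It respects every fork that both $t$ and $t'$ respect. ∎

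Agreement after *all* sequences is essential here. Suppose that one sequence leaves two paths to $s$, of ranks 1 and 5, and one path to $s'$, of rank 2. A second ranking that swaps the 1 and the 5 also believes that the state is $s$. Their sum believes that it is $s'$.

### 3.1 Postulates for a Fixed State Space

FH's Theorem 4.4 says that, up to any finite horizon, the Markov assumption places no restriction on belief change. Its proof adds states that the language cannot distinguish. When the states are fixed and can be described, critical forks yield a representation theorem.

A *generalized ranking* takes its values in the nonnegative part of a totally ordered abelian group, rather than in $\mathbb N$. It too generates a chain, and the proofs above apply unchanged.

Let $B$ assign a set of states to every observation sequence. Consider the following postulates.

**P1.** Every state in $B(O)$ ends a path from $s_0$ that fits $O$, and $B(O)\ne\emptyset$ if $O$ is feasible.

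**P2.** If $s_0\ldots s_j$ is a path, then $B(\{s_1\},\ldots,\{s_j\},O)$ depends only on $s_j$ and $O$. We denote it by $B(s_j;O)$.

**P3.** For each feasible $O$ and each state $s$, there is a path $x$ from $s_0$ that fits $O$ such that, whenever $x_i\in O'_i\subseteq O_i$ for all $i$, we have $s\in B(O')$ if and only if $s\in B(O)$.

P2 says that a complete observation makes the past irrelevant. P3 says that the agent's attitude toward $s$ rests on some history, and survives any sharpening of the evidence that leaves this history possible.

For a fork $(p,q)$ of length $m$, let $O^i$ be the part of $O(p,q)$ after time $i$. Say that $p_i$ *favors $q$* if $q_m\in B(p_i;O^i)$, and similarly for $q_i$. The fork is *$B$-critical* if, for $0<i<m$, $q_i$ favors $q$ and $p_i$ does not. The operator $B$ *reveals* the following comparisons.

- For a $B$-critical fork, $q$ is at least as plausible as $p$ if $p_0$ favors $q$. Otherwise $p$ is strictly more plausible than $q$.
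- A transition $(r,s)$ with $s\in B(r;(S))$ is at least as plausible as every transition.

The last postulate is a cancellation condition of the kind introduced in measurement theory [Scott 1964].

**P4.** There is no finite list of revealed comparisons, at least one of them strict, in which each transition occurs as often on the more plausible sides as on the less plausible sides.

**Theorem 3.6:** *$B$ satisfies P1–P4 if and only if $B=B_t$ for some generalized ranking $t$ on $T$.*

**Proof:** Suppose that $B=B_t$. P1 and P2 are clear. For P3, take a least-rank path, ending in $s$ if possible. Given a $B$-critical fork, we obtain (1) for $i=m-1,\ldots,1$ in turn, by applying Lemma 3.2 to those of $(p^i,p_iq^{i+1})$ and $(q_ip^{i+1},q^i)$ that are forks. So the fork is $t$-critical. By Lemma 3.2, all revealed comparisons are then true of $t$, and adding them gives P4.

Conversely, assume P1–P4. To each revealed comparison associate the vector in $\mathbb Q^T$ that counts the transitions on its less plausible side, minus those on its more plausible side. Let $K$ be the convex cone generated by these vectors, and let $H=K\cap-K$. By P4, the vector of a strict comparison is not in $H$.

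The image of $K$ partially orders the vector space $\mathbb Q^T/H$, and such an order extends to a total order compatible with addition [Fuchs 1963]. Fix a transition $e_0=(r,s)$ with $s\in B(r;(S))$, and let $t(e)$ be the class of $e-e_0$. Then $t$ is a generalized ranking that satisfies all revealed comparisons.

Suppose that $s\in B(O)\setminus B_t(O)$, where $O$ has length $n$. Let $q$ be the path given by P3; by P1 it ends in $s$. Let $p$ be a least-rank path from $s_0$ that fits $O$. By P3 and P2, every $q_i$ favors $q$. Also, $t(p^i)<t(p_iq^{i+1})$ for all $i<n$. We show by downward induction that no $p_i$ favors $q$, which is absurd since $p_0=q_0$. The case $i=n$ follows from P1.

- If $(p_i,q_{i+1})\notin T$, then every path from $p_i$ that fits $O^i$ passes through $p_{i+1}$. By P3 and P2, $p_i$ favors $q$ only if $p_{i+1}$ does.
- Otherwise $(p^i,p_iq^{i+1})$ is a $B$-critical fork. If $p_i$ favored $q$, the revealed comparison would give $t(p_iq^{i+1})\le t(p^i)$.

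If $s\in B_t(O)\setminus B(O)$, take $p$ from P3, and let $q$ be a least-rank path ending in $s$. Now $p_n\ne s$ by P1, and no $p_i$ favors $q$. The same induction, using $(q_ip^{i+1},q^i)$ and the inequality $t(q^i)\le t(q_ip^{i+1})$, shows that every $q_i$ favors $q$. This is again absurd. ∎

## 4 FULLY SPECIFIED TRANSITIONS

A ranking may have infinitely many critical forks. We now replace them by finitely many short constraints.

Let the ranks of $t$ be at most $R$. For a fork of length $m$, put $d_i=t(q^i)-t(p^i)$. Then $d_m=0$ and
$$d_i=d_{i+1}+t(q_iq_{i+1})-t(p_ip_{i+1}).$$
Condition (1) becomes
$$t(p_ip_{i+1})-t(p_iq_{i+1})\;<\;d_{i+1}\;\le\;t(q_ip_{i+1})-t(q_iq_{i+1}).\tag{2}$$
The finite bounds in (2) lie in $[-R,R]$, and $|d_i-d_{i+1}|\le R$.

A *one-counter automaton* has finitely many control states and a counter in $\mathbb N$. A move may depend on whether the counter is zero, and changes it by at most 1. A computation is *accepting* if it leads from an initial state to a final state, with counter zero at both ends.

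Such an automaton can read a fork backward, one pair of transitions per move. It keeps $(p_i,q_i)$, the sign of $d_i$, and $|d_i|\bmod(R+1)$ in its control, and keeps $\lfloor |d_i|/(R+1)\rfloor$ in its counter. If the counter is zero, the control determines $d_i$. Otherwise $|d_i|>R$, so the sign decides the next test (2) and is unchanged by the next step. On reading the step from $p_0=q_0$, the automaton checks the sign of $d_0$ and enters a final state, where it only empties the counter.

This gives one automaton for the strict $t$-critical forks and one for the weak ones. Each has at most $Q=2k^2(R+1)$ control states. Put
$$L=Q(Q^2+1).$$

The next lemma is a version of the usual pumping argument for one-counter automata [Valiant and Paterson 1975; Atig et al. 2016]. We include a proof to fix the bounds.

**Lemma 4.1:** *Every accepting computation with more than $L$ moves can be written as $\alpha\beta\gamma\delta\epsilon$, where $\beta$ is nonempty, $\beta\gamma\delta$ has at most $L$ moves, and*

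*(a) $\alpha\gamma\epsilon$ is accepting;*

*(b) there are $\alpha'$ and $\epsilon'$, of at most $3L$ moves each, such that $\alpha'\beta^j\gamma\delta^j\epsilon'$ is accepting for all $j\ge0$.*

**Proof:** We use the following construction repeatedly. Suppose that a computation starts and ends with counter at most $h$, where $h\ge1$, and has counter at least $h+Q^2$ throughout a segment $\sigma$. For each level $\ell$ from $h$ to $h+Q^2$, record the control states at the last visit to $\ell$ up to the start of $\sigma$, and at the first visit from the end of $\sigma$ on. Two levels $\ell<\ell'$ have the same record. Their four visits delimit consecutive segments $\beta,\gamma,\delta$, with $\sigma$ inside $\gamma$. The counter is at least $\ell$ on $\beta$ and $\delta$, and at least $\ell'$ on $\gamma$. Hence $\beta\gamma\delta$ can be replaced by $\beta^j\gamma\delta^j$ for any $j\ge0$. We call $\beta\gamma\delta$ a *hill* around $\sigma$.

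Let $M$ be the largest counter value in the given computation. If $M\le Q^2$, consider the whole computation. Otherwise consider a maximal segment that contains a visit to $M$ and has counter at least $M-Q^2$. In both cases, the segment has at most $L$ distinct configurations.

If it has at least $L$ moves, it contains a loop $\beta$ of at most $L$ moves from a configuration to itself, and we take $\gamma$ and $\delta$ empty. If not, then $M>Q^2$, and the segment contains a hill $\beta\gamma\delta$ around the visit to $M$. This proves (a).

Let $\sigma=\beta\gamma\delta$. The counter varies by at most $Q^2$ on $\sigma$, and $\sigma$ can be pumped in any computation in which this sequence of moves occurs. Take a shortest accepting computation $\alpha'\sigma\epsilon'$. It has no hill around $\sigma$, so (taking $h=1$) the counter is at most $Q^2$ somewhere on $\sigma$, and at most $2Q^2$ on all of $\sigma$. Neither $\alpha'$ nor $\epsilon'$ contains a hill, so (taking $h=2Q^2$) their counters stay below $3Q^2$. Neither repeats a configuration, so each has fewer than $3Q^3\le3L$ moves. ∎

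Define a set $\Gamma_t$ of constraints as follows.

- For every accepting computation of either automaton with at most $L$ moves, the fork that it reads must be respected.
- For every pair $\beta,\delta$ arising in Lemma 4.1 for the strict automaton, the product of the $p$-transitions read in $\beta$ and $\delta$ must be at least as plausible as the product of the $q$-transitions. For the weak automaton, it must be at most as plausible.

Each constraint compares two products of at most $L$ transitions, so $\Gamma_t$ is finite.

**Theorem 4.2:** *Let $t$ be a ranking with ranks at most $R$.*

*(a) Every chain that satisfies $\Gamma_t$ is equivalent to $t$.*

*(b) If a ranking $t'$ with ranks at most $R'$ violates $\Gamma_t$, then it fails to respect a $t$-critical fork of length at most $8L^2(R'+1)$.*

*Consequently, the rankings equivalent to $t$ are exactly the vectors in $\mathbb N^T$ that vanish where $t$ does and satisfy the finitely many homogeneous linear inequalities $\Gamma_t$.*

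**Proof:** (a) Apply Lemma 4.1(a) repeatedly. This splits the transitions of any critical fork into those of a fork of the same kind, read in at most $L$ moves, and those of a number of pairs $\beta,\delta$. Multiplying the corresponding constraints shows that the chain respects the fork. Strictness is preserved because $\otimes$ is strictly monotonic. Now apply Theorem 3.4(a).

(b) This is immediate for a constraint of the first kind. Otherwise, consider the fork $(p,q)$ read by $\alpha'\beta^j\gamma\delta^j\epsilon'$. For $j=0$ it has length at most $7L$, so $|t'(q)-t'(p)|\le7LR'$. Each increment of $j$ moves this difference by at least 1 in the forbidden direction. For $j=7LR'+1$ the fork is not respected, and its length is at most $7L+jL\le8L^2(R'+1)$.

The last claim follows from (a), (b), and Corollary 3.5 together with its proof. ∎

We can now determine the complexity of equivalence. For the lower bound we use the theorem of Fearnley and Jurdziński [2015] that reachability is PSPACE-complete for automata with one bounded counter and binary updates. Storing the control state in the high-order digits of the counter gives the following form of their problem.

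We are given numbers $x_0,x_1\in[0,b]$ and rules $(l_j,u_j,w_j)$, $1\le j\le N$, all in binary. Rule $j$ changes $x$ to $x+w_j$, provided that $l_j\le x\le u_j$. The interval $[l_j,u_j]$ is nonempty, and both it and its image lie in $[0,b]$. The question is whether $x_1$ can be reached from $x_0$.

**Theorem 4.3:** *Equivalence of rankings is decidable in polynomial time if ranks are written in unary, and is PSPACE-complete if they are written in binary.*

**Proof:** To certify inequivalence, guess backward a fork as in Theorem 4.2(b). It suffices to store the current pair of states, the difference $d_i$ under each of $t$ and $t'$, and a step count. This takes $O(\log(k+R+R'+2))$ bits. So inequivalence is in nondeterministic logarithmic space for unary ranks, and in polynomial space for binary ranks.

For hardness, a *gate* for $[l,u]$ has four states $\mathit{in}_1,\mathit{in}_2,\mathit{out}_1,\mathit{out}_2$. We call the subscript the *side*. The two transitions $\mathit{in}_1\to\mathit{out}_1$ and $\mathit{in}_2\to\mathit{out}_2$ have weight 0, $\mathit{in}_1\to\mathit{out}_2$ has weight $-16l$, and $\mathit{in}_2\to\mathit{out}_1$ has weight $16(u+1)$.

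Suppose that a fork has $p$ at $\mathit{out}_1$ and $q$ at $\mathit{out}_2$, with difference $d=16x+4$, and that the paths came from different inputs. Then (2) holds for this step exactly if neither path changed sides and $l\le x\le u$. In that case $d$ is unchanged.

Take a gate $G_0$ for $[0,b]$, a gate $G_j$ for each $[l_j,u_j]$, and states $s_0,f,g$. Add the following transitions.

| From | To | Weight |
|---|---|---|
| $s_0$ | $\mathit{in}_1$ of $G_0$ | $16x_1+3$ in $t$, and $16x_1+5$ in $t'$ |
| $s_0$ | $\mathit{in}_2$ of $G_0$ | $0$ |
| an output of $G_0$ | the input of $G_j$ on the same side | $0$ on side 1, and $16w_j$ on side 2 |
| an output of $G_j$ | the input of $G_0$ on the same side | $16Wj$ |
| $\mathit{out}_1$ of $G_0$ | $f$ | $2$ |
| $\mathit{out}_2$ of $G_0$ | $g$ | $16x_0+6$ |

Here $j\ge1$, and the integer $W$ bounds the absolute values of all weights outside the fourth row. To obtain rankings, add a common constant that makes all weights positive. Then add an absorbing state $z$, with a rank-0 transition from every state. The constant has no effect on forks that avoid $z$.

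Suppose that $t'$ does not respect some $t$-critical fork. The fork starts at $s_0$, and has length at least 2, since $t$ and $t'$ order the successors of $s_0$ alike. It avoids $z$, since otherwise (1) fails at the last step. So the two paths are at the two inputs of $G_0$ at time 1.

Let $\Delta$ be the weight, from time 1 on, of the path through $\mathit{in}_2$ minus that of the other path. Then $\Delta$ is even and lies between $16x_1+3$ and $16x_1+5$, so $\Delta=16x_1+4$. Reducing modulo 16 shows that the path through $\mathit{in}_2$ ends in $g$ and the other ends in $f$. Hence $d_i\equiv\pm4\pmod{16}$ for $0<i<m$, while the finite bounds in (2) are multiples of 16. There are thus no ties in (1), and the fork remains critical if its paths are interchanged. We may assume that $p$ ends in $f$.

Read the fork backward. We claim that whenever the paths are at the outputs of $G_0$, $p$ is on side 1 and $d=16x+4$ for some $x$ reachable from $x_0$. This holds at first, with $x=x_0$. The paths go back through $G_0$ with sides and difference unchanged. If they are now at time 1, then $x=x_1$. Otherwise they go back through gates $G_j$ and $G_{j'}$.

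- If $j=j'$, then $l_j\le x\le u_j$, and they return to $G_0$ on the same sides with $d=16(x+w_j)+4$.
- If $j\ne j'$, they return with $|d|\ge16W-5W$. This is impossible, since (2) at $G_0$ requires $|d|\le W$.

So $x_1$ is reachable.

Conversely, a sequence of rules leading from $x_0$ to $x_1$ gives in this way a $t$-critical fork with $d_1=16x_1+4$. Its value of $d_0$ is $1$ under $t$ and $-1$ under $t'$. By Corollary 3.5, $t$ and $t'$ are equivalent exactly if $x_1$ is unreachable. ∎

## 5 PARTIALLY SPECIFIED TRANSITIONS

We return to the user who gives only an ordering. A *specification* $C$ is a preorder on $T$, where $e\le e'$ means that $e'$ is at least as plausible as $e$. A chain is *consistent* with $C$ if its transition plausibilities preserve both the weak and the strict comparisons in $C$.

**Definition 5.1:** $C$ is *decisive* if all chains consistent with it are equivalent. It is *anchored* if it has a greatest class of transitions, called *normal*, and every state has a normal outgoing transition. ∎

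In the car example, the normal transitions are those in which nothing changes. A total specification is anchored exactly if it is safe in the sense of FH.

Let $C$ be anchored. Define $t_C(e)$ to be the largest number of strict steps in an increasing sequence that starts at $e$. Then $t_C$ is a ranking consistent with $C$, and its ranks are below $k^2$.

A *cut* is a downward closed set $U$ of transitions that contains no normal transition. Write $1_U$ for its indicator, so that $1_U(p)$ counts the steps of $p$ in $U$. For every $M\in\mathbb N$, the ranking $t_C+M1_U$ is consistent with $C$. From now on, take $R=k^2$ in the definitions of $L$ and $\Gamma_{t_C}$, and put $M=k^2L$.

Following FH, for paths of equal length write $p\preceq q$ if their steps can be paired so that each step of $p$ is $\le$ its partner in $q$. Write $p\prec q$ if, in addition, $q\not\preceq p$. In a consistent chain, these imply $\mathrm{Pl}(p)\le\mathrm{Pl}(q)$ and $\mathrm{Pl}(p)<\mathrm{Pl}(q)$, respectively.

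We use a standard consequence of Hall's marriage theorem:
$$\text{if }1_U(p)\ge1_U(q)\text{ for every cut }U,\text{ then }p\preceq q.\tag{3}$$
Indeed, the downward closure of a set $Z$ of steps of $q$ is either a cut or all of $T$. In both cases it contains at least $|Z|$ steps of $p$.

**Theorem 5.2:** *For an anchored specification $C$, the following are equivalent.*

*(a) $C$ is decisive.*

*(b) All rankings consistent with $C$ are equivalent.*

*(c) For every cut $U$, the rankings $t_C$ and $t_C+M1_U$ are equivalent.*

*(d) The two paths of every $t_C$-critical fork are comparable under $\preceq$.*

*(e) In every chain consistent with $C$, after every feasible $O$, a set $A$ is believed if and only if all $\prec$-maximal paths from $s_0$ that fit $O$ end in $A$.*

**Proof:** The implications (e) ⇒ (a) ⇒ (b) ⇒ (c) are immediate.

Assume (c), and fix a cut $U$. By Theorem 4.2, $t_C+M1_U$ satisfies $\Gamma_{t_C}$. The $t_C$-ranks of the two sides of a constraint differ by less than $M$. So the side that is required to be more plausible has no more transitions in $U$ than the other side. Add these inequalities along the decomposition in the proof of Theorem 4.2(a). We get $1_U(p)\le1_U(q)$ for every strict critical fork, and $1_U(p)\ge1_U(q)$ for every weak one. Since $U$ was arbitrary, (3) gives (d).

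Assume (d). For a strict fork, $t_C(p)<t_C(q)$ excludes $p\preceq q$, so $q\prec p$. For a weak fork, $t_C(q)\le t_C(p)$ excludes $q\prec p$, so $p\preceq q$. Thus every consistent chain respects all $t_C$-critical forks, and is equivalent to $t_C$ by Theorem 3.4(a).

It remains to see that the maximal paths end exactly in the states of $B_{t_C}(O)$. A path of least $t_C$-rank is maximal. By Lemma 3.3(b), a path that ends outside $B_{t_C}(O)$ is not. This proves (e). ∎

FH prove the "if" half of (e) for all specifications (their Theorem 5.6), and note that its converse can fail. For anchored specifications, we now know that the converse holds throughout precisely when $C$ is decisive.

As in Corollary 3.5, this depends on considering all observations. Let $e$ and $e'$ be incomparable transitions, and let $e''$ lie below $e$ and be incomparable with $e'$. Suppose that one observation sequence leaves two paths to $s$, with steps in the classes $e,e$ and $e',e'$, and one path to $s'$, with steps in the classes $e'',e'$. All three are maximal, yet every consistent ranking believes that the state is $s$. By Theorem 5.2, some *other* sequence must then separate two consistent rankings.

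**Theorem 5.3:** *Decisiveness of anchored specifications is coNP-complete. For total anchored specifications it is decidable in polynomial time.*

**Proof:** The rankings in Theorem 5.2(c) have ranks polynomial in $k$. By Theorem 4.3, each cut can be checked in polynomial time. A total specification has at most $k^2$ cuts, and in general a cut that fails the check can be guessed.

For hardness we reduce from vertex cover. Given a graph $(V,E)$ with $E\neq\emptyset$ and a bound $h\le|V|$, let $N=h+2$ and $c=N|E|-h-1\ge1$. Besides the normal class, $C$ has one class for each vertex, pairwise incomparable, and a least class $\omega$. Two disjoint tracks of equal length leave $s_0$.

- The first is a single path $y$. It has $c$ steps of class $\omega$, then one step of each vertex class, and then $2N|E|$ normal steps.
- The second has $c+|V|$ normal steps, followed by $N$ diamonds for each edge $\{u,v\}$. A diamond branches by normal transitions to two states, which rejoin by transitions of classes $u$ and $v$.

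Every state also has a normal transition to an absorbing state $z$.

A nonempty cut $U$ consists of $\omega$ and the classes in some $X\subseteq V$. The largest value of $1_U(x)-1_U(y)$, over complete paths $x$ of the second track, is
$$N\cdot(\text{number of edges covered by }X)-|X|-c.$$
This is positive exactly if $X$ is a vertex cover of size at most $h$.

If there is such a cover, take a corresponding $x$. The fork $(x,y)$ is critical, since no crossing is possible. Its paths are incomparable, as is shown by $U$ and by the cut consisting of $\omega$ alone. So Theorem 5.2(d) fails.

Suppose that there is no such cover. Then each prefix of $y$ is $\preceq$ every equally long prefix of the second track. Indeed, either the latter has only normal steps, or the former contains all the abnormal steps of $y$ and (3) applies.

Two paths that avoid $z$, and share their first state but never meet again, are either such a pair of prefixes or two normal steps into a diamond. So critical forks that avoid $z$ have comparable paths.

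Finally, suppose that a critical fork first meets $z$ at time $i+1$. If $i=0$, one of its paths is entirely normal. If $i>0$, then (1) forces both paths to be normal from time $i$ on, and their prefixes up to time $i$ are comparable as above. So Theorem 5.2(d) holds. ∎

### 5.1 Weaker Languages

Our proofs use the freedom to observe any pair of states. Suppose instead that $S$ is partitioned into *cells*, and that only unions of cells can be observed. We use the theorem of Krob [1994] that it is undecidable whether two min-plus automata with weights in $\mathbb N$ compute the same function. (Such an automaton maps a word to the least weight of an accepting computation, or to $\infty$ if there is none.)

**Theorem 5.4:** *If observations are restricted to unions of cells of a given partition, then equivalence of rankings is undecidable. So is decisiveness, even for total anchored specifications with at most three classes.*

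**Proof:** By Krob's theorem, it is undecidable whether the functions $f$ and $g$ of two automata $F$ and $G$ satisfy $f\le g$. Using end markers and a padding letter, we may assume that transition weights are 0 or 1, and that there are no initial or final weights.

The classes are normal, $a$, and $b$, in decreasing order of plausibility. Take a state for each pair consisting of a state of $F$ or $G$ and the last letter read (or a start symbol), and let the letter determine the cell. Normal transitions lead from $s_0$ to the initial states. Transitions of weight 0 are normal, and those of weight 1 have class $a$.

Add three exits of two steps each, whose middle states form one cell:

- from accepting states of $F$ to a new state $s$, with classes normal and $a$;
- from accepting states of $G$ to $s$, with classes normal and $b$;
- from accepting states of $G$ to a new state $s'$, with classes $a$ and $a$.

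Add normal transitions from all states to an absorbing state $z$. The states $s_0,s,s',z$ form singleton cells. Delete unreachable states.

Suppose that $f\le g$. A path that uses class $b$ reads some word in $G$ and exits to $s$. Replacing this part by a best computation of $F$ on the same word, followed by its exit, gives a $\prec$-larger path through the same cells. So maximal paths use only normal and $a$-transitions, and are therefore all equivalent under $\preceq$. By Lemma 2.2, every consistent chain believes $A$ exactly if they all end in $A$.

Suppose that $f(w)>g(w)$. Observe the start symbol, the letters of $w$, the middle cell, and then $\{s,s'\}$. If the classes $a$ and $b$ have ranks 2 and 3, then $s$ has rank $2g(w)+3$ and $s'$ has rank $2g(w)+4$, so $\{s\}$ is believed. If they have ranks 2 and 5, then $s$ has rank at least $2g(w)+4$, so $\{s\}$ is not believed.

Thus the specification is decisive, and these two rankings are equivalent, exactly if $f\le g$. ∎

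## 6 RELATED WORK

The closest earlier results are FH's Theorem 5.6 and Proposition 5.7. They give sufficient conditions for an ordering to determine beliefs after one piece of evidence. Theorem 5.2 gives a necessary and sufficient condition for all observation sequences at once.

Other accounts that combine revision with change in the world include generalized update [Boutilier 1995], belief extrapolation [Dupin de Saint-Cyr and Lang 2011], and belief evolution [Hunter and Delgrande 2011]. We do not know of work in this tradition that asks when two assessments of transitions induce the same operator. Hild and Spohn [2008] address a static counterpart, the measurement of ranks by iterated contractions.

For hidden Markov models, the log-parameters that make a given path optimal form a polyhedral cone [Pachter and Sturmfels 2004; Kuo 2006]. There the length is fixed and the whole path is reported, so convexity follows from the definition. Here only the last state is reported, convexity fails for a single sequence, and one finite system must serve for all lengths.

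Equivalence of probabilistic automata is decidable in polynomial time by linear algebra [Tzeng 1992], which is not available for ranks. Equivalence of min-plus automata is decidable under finite ambiguity [Hashiguchi, Ishiguro, and Jimbo 2002]. That result does not apply here, since exponentially many paths may fit an observation sequence, and since we compare the states that attain a minimum rather than its value. In a similar spirit, Batra [2026] classifies the transition kernels of a discounted decision process that give the same optimal actions for all rewards.

Several of our tools are borrowed. The passage from P4 to an ordered group is a standard step in measurement theory. Atig et al. [2016] give a more detailed decomposition of one-counter computations than Lemma 4.1. What is new is the reduction of belief change to critical forks, which allows these tools to be applied.

## 7 DISCUSSION

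In a finite system whose states can be described, the beliefs of a ranked Markovian agent depend on exactly those comparisons that occur in its critical forks. This gives the user of an anchored ordering a way to know when to stop. Either the ordering fixes every belief about the current state, whatever the algebraic domain, or there is a scenario of polynomial length in which two consistent rankings disagree. That scenario exhibits two histories that she has yet to compare.

FH suggest studying constraints richer than comparisons of single transitions. Theorem 4.2 shows how rich they need to be in order to specify the behavior of a $\kappa$-ranking. Finitely many comparisons of products suffice, and no constraint on $\oplus$ is needed beyond the requirement that the measure be qualitative.

Several questions remain. Our polynomial bounds have high degree, and we have not tried to make them tight. We have not treated orderings that are not anchored. Finally, Theorem 3.4 characterizes equivalence between rankings, but gives only a sufficient condition when one of the chains is partially ordered. We do not know what replaces critical forks when both are.
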